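\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ups}{\upsilon}
\newcommand{\us}{\upsilon^{*}}
\newcommand{\un}{\upsilon^{\circ}}
\newcommand{\ka}{\varkappa}
\newcommand{\Tc}[1]{\ensuremath{(\mathcal{T}^{*}_{#1})}}
\newcommand{\Pc}[1]{\ensuremath{(\mathcal{P}_{#1})}}

\title{Expansions of every order in perturbed smooth optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spokoiny obtained sharp expansions for the minimizer and the minimum of a perturbed convex function under third- and fourth-order smoothness, when a scaled size $\rho$ of the perturbation is at most $3/8$. We prove expansions of every order, with an explicit dimension-free remainder, on the optimal range $\rho\le 1/2$. No smallness is required of the derivatives of order four and higher. The first two cases give Spokoiny's constants, and the third is a fifth-order bound in which again no coefficient can be lowered. At every order the bound is attained by cubic objectives and is asymptotically exact for small perturbations. Under a weaker pointwise smoothness condition we find the worst-case remainder exactly. We also describe all minimizers compatible with a given Taylor polynomial.
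\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 90C31. Secondary 62F10, 65H10.

\tableofcontents

\section{Introduction}

Let $f$ be a smooth strongly convex function on an open convex set $\Upsilon\subseteq\R^{p}$. Given a vector $A$, put $g(\ups)=f(\ups)+\langle A,\ups\rangle$ and compare
\[
\us=\operatorname*{argmin}_{\ups} f(\ups),\qquad
\un=\operatorname*{argmin}_{\ups} g(\ups).
\]
Write $\F=\nabla^{2}f(\us)$ and measure distances by a metric tensor $D$ with $D^{2}\preceq\ka^{2}\F$. Let $\tau_{k}$ bound $\nabla^{k}f$ near $\us$ in this metric, and set
\begin{equation}\label{brho}
b=\|D\F^{-1}A\|,\qquad \rho=\ka^{2}\tau_{3}\,b,\qquad
\ell=\frac{2}{1+\sqrt{1-2\rho}}\,.
\end{equation}
Formally, $\un-\us=a_{1}+a_{2}+\dots$, where $a_{N}$ is homogeneous of degree $N$ in $A$. Here $a_{1}=-\F^{-1}A$ is the Newton step and $a_{2}$ is the skewness correction. The main results of Spokoiny \cite[Theorems 3.5 and 3.7]{Sp} give, for $\rho\le3/8$,
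\begin{equation}\label{Spok}
\begin{aligned}
\|D^{-1}\F(\un-\us-a_{1})\|&\le \tfrac{\ell^{2}}{2}\,\tau_{3}b^{2},\\
\|D^{-1}\F(\un-\us-a_{1}-a_{2})\|&\le
\Bigl\{\tfrac16\tau_{4}+\tfrac{\ell^{2}(\ell+1)}{4}\ka^{2}\tau_{3}^{2}\Bigr\}b^{3},
\end{aligned}
\end{equation}
together with companion bounds for $g(\un)-g(\us)$. None of these coefficients can be reduced. We ask what replaces \eqref{Spok} after any number of terms, and for which $\rho$ such bounds exist.

\medskip\noindent\textbf{Motivation 1: Critical dimension.}
In the stochastically linear models of \cite{SpSLS} with $p$ parameters and $M$ observations, typically $b\asymp\sqrt p$ and $\tau_{k}\asymp M^{1-k/2}$. The second bound in \eqref{Spok} then tends to zero only if $p\ll M^{2/3}$. Larger dimensions need more terms. For $p$ proportional to $M$ the number of terms has to grow, so the dependence of the constants on the order matters.

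\medskip\noindent\textbf{Motivation 2: High-order steps.}
The sum $a_{1}+\dots+a_{n}$ is one step of the Euler--Chebyshev method of order $n+1$. Tensor methods \cite{Ne} instead minimize a regularized Taylor polynomial. One would like to know the error of such a step, and the least error that the available derivatives permit.

\medskip
Several ingredients of the answer are classical. The threshold $1/2$ and the radius $\ell b$ are those of Kantorovich's theorem \cite{Ka}. The terms $a_{N}$ are sums over trees and their scalar versions are given by Lagrange inversion; see \cite{Ge,JKM}, and \cite{BJNW} for a recent use in statistics. For analytic maps the series is controlled by Cauchy's method of majorants; see \cite{Ra} for quadratic equations and \cite{Sm} for the related estimates from data at one point. Majorizing functions are applied to the Euler family of iterations in \cite{Wa,Hu}.

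For finite smoothness, \cite{KP} treats scalar Lagrange inversion. The closest non-asymptotic result of arbitrary order known to us is \cite{GJB}. It covers reweighted estimating equations by differentiating the solution along a path. Its bounds use Frobenius norms of the derivatives and contain powers, growing with the order, of an enlarged bound on the inverse Hessian. Deterministic one-step expansions are given in \cite{Ku,ZL}, and high-order expansions for the related Laplace integrals in \cite{KK}. To our knowledge, remainders with the precision of \eqref{Spok} were not available beyond fourth-order smoothness.

\medskip\noindent\textbf{Contribution of this paper.}
The main result, Theorem~\ref{Tmain}, extends \eqref{Spok} and the value bounds to every order under the single smallness condition $\rho\le1/2$. Let $c_{N}$ be the coefficients of the series inverse to $t-\ka^{2}\sum_{k\ge2}\tau_{k+1}t^{k}/k!$. A simplified form of the theorem is
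\[
\Bigl\|D^{-1}\F\Bigl(\un-\us-\sum_{N\le n}a_{N}\Bigr)\Bigr\|
\le L_{n+1}(\rho)\,\ka^{-2}c_{n+1}b^{n+1},
\qquad
L_{N}(\rho)\le\min\Bigl\{2N,\frac1{1-2\rho}\Bigr\}.
\]
The explicit factor $L_{n+1}(\rho)$, the constant $c_{n+1}$, and the threshold $1/2$ are each best possible; see Theorem~\ref{Tsharp}. For $\rho\le3/8$ the factor is at most $4$ at all orders.

The full statement attaches $L_{n+1}$ only to the pure power of $\tau_{3}$ in $c_{n+1}$. For $n=1,2$ it is exactly \eqref{Spok}. For $n=3$ and $\rho\le3/8$ it gives
\[
\|D^{-1}\F(\un-\us-a_{1}-a_{2}-a_{3})\|\le
\Bigl(\tfrac1{24}\tau_{5}+\tfrac5{12}\ka^{2}\tau_{3}\tau_{4}
+\tfrac{116}{81}\ka^{4}\tau_{3}^{3}\Bigr)b^{4},
\]
with three optimal coefficients.

Summing the tail of the majorant series cannot give this result, because $\sum c_{N}b^{N}$ may diverge when only $\rho$ is restricted. We instead construct a different series for $\un-\us$, whose convergence depends on $\tau_{3}$ alone (Theorem~\ref{Tseries}). The higher derivatives are used only to expand its first $n$ terms.

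Three further results complement the main theorem. Theorem~\ref{Tpoint} gives the exact worst-case remainder when smoothness is assumed only at $\us$. Theorem~\ref{Tcubic} removes the term $\ka^{2}\tau_{3}^{2}$ from \eqref{Spok} by a different use of the same derivatives. Theorem~\ref{Tset} identifies all minimizers compatible with a given Taylor polynomial and bounds from below the error of any approximation based on that polynomial.

\medskip\noindent\textbf{Organization of the paper.}
The smoothness conditions are stated in Section~\ref{Ssmooth}. Section~\ref{Slin} treats linear perturbations, and Section~\ref{Sgen} transfers the main theorem to penalties and other smooth perturbations. Four auxiliary lemmas are proved in Appendix~\ref{Stech}.

\section{Smoothness conditions of any order}\label{Ssmooth}

Throughout, $f$ is twice differentiable and strongly convex on $\Upsilon$ and attains its minimum at $\us$. The matrix $D$ is symmetric and positive definite, $D^{2}\preceq\ka^{2}\F$, and $\|\cdot\|$ is the Euclidean norm. For a radius $r$ put $\mathcal U=\{u:\|Du\|\le r\}$. We assume $\us+\mathcal U\subset\Upsilon$. For $k=3,4$, the next condition is the one used in \cite{Sp}.

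\begin{description}
\item[\Tc{k}] \emph{$f$ is $k$ times differentiable in a neighborhood of $\us+\mathcal U$, and}
\[
|\langle\nabla^{k}f(\us+u),z^{\otimes k}\rangle|\le\tau_{k}\|Dz\|^{k},
\qquad u\in\mathcal U,\ z\in\R^{p}.
\]
\end{description}
By Banach's theorem \cite{Ba}, a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. So \Tc{k} also bounds $\nabla^{k}f$ on $z_{1}\otimes\dots\otimes z_{k}$ by $\tau_{k}\prod_{i}\|Dz_{i}\|$. In particular, $\nabla^{k-1}f$ is Lipschitz on $\us+\mathcal U$, and Taylor's formula with integral remainder applies.

The second condition concerns only the Taylor expansion at $\us$. Let $m\ge2$.
\begin{description}
\item[\Pc{m}] \emph{The function $f(\us+u)-f(\us)$ has at $u=0$ the Taylor polynomial $P(u)=\frac12\langle\F u,u\rangle+\sum_{k=3}^{m}T_{k}(u)$, with $T_{k}$ homogeneous of degree $k$, and}
\begin{align}
|T_{k}(z)|&\le\frac{\tau_{k}}{k!}\|Dz\|^{k}, && z\in\R^{p},\ 3\le k\le m,\label{P1}\\
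\|D^{-1}\{\nabla f(\us+u)-\nabla P(u)\}\|&\le\frac{\tau_{m+1}}{m!}\|Du\|^{m}, && u\in\mathcal U.\label{P2}
\end{align}
\end{description}
Taylor's formula shows that \Tc{m+1} implies \eqref{P2}. Hence \Tc{3}, \dots, \Tc{m+1} imply \Pc{m} with the same constants.

The proofs use the coordinates $x=D(\ups-\us)$ and the fixed-point form of the problem, as in \cite{Sp}. Put
\[
s=-D\F^{-1}A,\qquad R(x)=x-D\F^{-1}\nabla f(\us+D^{-1}x).
\]
Then $\|s\|=b$, $R(0)=0$, and $\nabla R(0)=0$. The equation $\nabla g=0$ becomes
\begin{equation}\label{fix}
x=s+R(x).
\end{equation}
By strong convexity, if \eqref{fix} has a solution, then $\un$ exists and this solution is $x^{\circ}=D(\un-\us)$.

Remainders are measured in the norm
\[
\|x\|_{*}=\ka^{2}\|D^{-1}\F D^{-1}x\|\ \ge\ \|x\|,
\qquad\text{so that}\qquad \|Du\|_{*}=\ka^{2}\|D^{-1}\F u\|.
\]
For a multilinear map $H$ with values in $\R^{p}$, let $\|H\|$ be the least constant with $\|H[z_{1},\dots,z_{k}]\|_{*}\le\|H\|\prod_{i}\|z_{i}\|$. Since $\|D\F^{-1}y\|_{*}=\ka^{2}\|D^{-1}y\|$, condition \Tc{k+1} yields, for $k\ge2$,
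\begin{equation}\label{alpha}
\|\nabla^{k}R(x)\|\le k!\,\alpha_{k}\quad\text{for }\|x\|\le r,
\qquad\text{where}\quad \alpha_{k}=\frac{\ka^{2}\tau_{k+1}}{k!}\,.
\end{equation}

\section{Linearly perturbed optimization}\label{Slin}

In this section $g(\ups)=f(\ups)+\langle A,\ups\rangle$, and $b,\rho,\ell$ are given by \eqref{brho}.

\subsection{The terms of the expansion and their majorants}

Define $a_{1}=-\F^{-1}A$ and, as long as the derivatives exist,
\begin{equation}\label{aN}
a_{N}=-\F^{-1}\sum_{k=2}^{N}\frac1{k!}\sum_{j_{1}+\dots+j_{k}=N}
\langle\nabla^{k+1}f(\us),a_{j_{1}}\otimes\dots\otimes a_{j_{k}}\rangle .
\end{equation}
The inner sum is over positive integers. The vector $a_{1}+a_{2}$ is the approximation of \cite[Theorem 3.7]{Sp}. Recursion \eqref{aN} says that $\sum_{N}z^{N}Da_{N}$ solves $x=zs+R(x)$ as a formal series in a scalar variable $z$.

The scalar counterpart of \eqref{aN} is
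\begin{equation}\label{cN}
c_{1}=1,\qquad
c_{N}=\sum_{k=2}^{N}\alpha_{k}\sum_{j_{1}+\dots+j_{k}=N}c_{j_{1}}\cdots c_{j_{k}} .
\end{equation}
Thus $c_{N}$ is a polynomial in $\alpha_{2},\dots,\alpha_{N}$ with nonnegative coefficients:
\begin{gather*}
c_{2}=\alpha_{2},\qquad c_{3}=\alpha_{3}+2\alpha_{2}^{2},\qquad
c_{4}=\alpha_{4}+5\alpha_{2}\alpha_{3}+5\alpha_{2}^{3},\\
c_{5}=\alpha_{5}+6\alpha_{2}\alpha_{4}+3\alpha_{3}^{2}+21\alpha_{2}^{2}\alpha_{3}+14\alpha_{2}^{4}.
\end{gather*}
We split it as
\[
c_{N}=\gamma_{N}+c_{N}'+c_{N}'' .
\]
Here $\gamma_{N}$ is the term that contains only $\alpha_{2}$. Among the other monomials, $c_{N}'$ collects those of total degree at most two and $c_{N}''$ those of degree at least three. In particular, $c_{N}''=0$ for $N\le4$. The coefficients of $\gamma_{N}$ are the Catalan numbers:
\begin{equation}\label{gamma}
\gamma_{1}=1,\qquad
\gamma_{N}=\alpha_{2}\sum_{i+j=N}\gamma_{i}\gamma_{j}
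=\frac1N\binom{2N-2}{N-1}\alpha_{2}^{N-1}.
\end{equation}
Finally, for $0\le\rho\le1/2$, put $L_{0}(\rho)=1$ and
\begin{equation}\label{LN}
L_{N}(\rho)=\sum_{j\ge0}\rho^{j}\prod_{i=N}^{N+j-1}\frac{2i-1}{i+1},\qquad N\ge1 .
\end{equation}
By Lemma~\ref{LL}, these numbers increase with $N$, $L_{1}=\ell$, and
\begin{equation}\label{tail}
\sum_{j\ge N}\gamma_{j}b^{j}=L_{N}(\rho)\,\gamma_{N}b^{N}.
\end{equation}

\subsection{A series for the perturbed minimizer}

We build a polygonal path from $0$ to $x^{\circ}$ with edges $w_{1},w_{2},\dots$ Write
\[
W_{0}=0,\qquad W_{i}=w_{1}+\dots+w_{i},\qquad
y_{i,\lambda}=W_{i-1}+\lambda w_{i},\quad 0\le\lambda\le1 .
\]
Put $\pi_{ij}(\lambda)=1$ for $i<j$ and $\pi_{ii}(\lambda)=1-\lambda$. Define $w_{1}=s$ and, for $N\ge2$,
\begin{equation}\label{wN}
w_{N}=\sum_{\substack{i+j=N\\ 1\le i\le j}}I_{ij},\qquad
I_{ij}=\int_{0}^{1}\pi_{ij}(\lambda)\,\nabla^{2}R(y_{i,\lambda})[w_{i},w_{j}]\,d\lambda .
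\end{equation}
For example, $w_{2}=R(s)$ and $w_{3}=\nabla R(s)R(s)$. When $\nabla^{2}R$ is constant, \eqref{wN} is the classical series solution of a quadratic equation; cf.\ \cite{Ra}. In general, the second derivative is evaluated along the edge with the \emph{smaller} index.

\begin{theorem}\label{Tseries}
Let
\begin{itemize}
\item $f$ satisfy \Tc{3};
\item $\rho\le1/2$ and $r\ge\ell b$.
\end{itemize}
Then all $w_{N}$ are well defined, $\|w_{N}\|_{*}\le\gamma_{N}b^{N}$ for $N\ge2$, the minimizer $\un$ exists, and
\[
D(\un-\us)=\sum_{N\ge1}w_{N},\qquad \|D(\un-\us)\|\le\ell b .
\]
\end{theorem}

\begin{proof}
Suppose $\|w_{i}\|\le\gamma_{i}b^{i}$ for $i<N$; this holds for $N=2$. By \eqref{tail}, the points $y_{i,\lambda}$ with $i<N$ have norm at most $\ell b\le r$. So $w_{N}$ is defined, and \eqref{alpha} and \eqref{gamma} give
\[
\|w_{N}\|_{*}\le2\alpha_{2}b^{N}\sum_{\substack{i+j=N\\ i\le j}}\gamma_{i}\gamma_{j}\int_{0}^{1}\pi_{ij}(\lambda)\,d\lambda
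=\alpha_{2}b^{N}\sum_{i+j=N}\gamma_{i}\gamma_{j}=\gamma_{N}b^{N}.
\]
The same estimate shows that $\sum_{i\le j}I_{ij}$ converges absolutely. Hence $W_{J}$ tends to a point $W$ with $\|W\|\le\ell b$.

Taylor's formula on the edge $j$ gives $R(W_{j})-R(W_{j-1})=\nabla R(W_{j-1})w_{j}+I_{jj}$. Since $\nabla R(0)=0$, integration along the earlier edges gives $\nabla R(W_{j-1})w_{j}=\sum_{i<j}I_{ij}$. Summing over $j$, we obtain
\begin{equation}\label{tele}
R(W_{J})=\sum_{1\le i\le j\le J}I_{ij}.
\end{equation}
In the limit, $R(W)=\sum_{N\ge2}w_{N}=W-s$. So $W$ solves \eqref{fix}.
\end{proof}

\subsection{Expansions of every order}

For $n\ge1$ introduce the remainders for the location and for the value,
\[
\mathcal R_{n}=\Bigl\|D^{-1}\F\Bigl(\un-\us-\sum_{N=1}^{n}a_{N}\Bigr)\Bigr\|,
\qquad
\mathcal E_{n}=g(\un)-g(\us)-\sum_{N=1}^{n}\frac{\langle A,a_{N}\rangle}{N+1}.
\]
Define the following function of $b$, in which $\rho=\ka^{2}\tau_{3}b$:
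\begin{equation}\label{Delta}
\Delta_{n}(b)=\ka^{-2}\Bigl\{L_{n+1}(\rho)\,\gamma_{n+1}+c_{n+1}'
+L_{\lfloor(n-1)/3\rfloor}(\rho)\,c_{n+1}''\Bigr\}\,b^{n+1}.
\end{equation}

\begin{theorem}\label{Tmain}
Let $n\ge1$ and let
\begin{itemize}
\item $f$ be strongly convex with minimizer $\us$, and $D^{2}\preceq\ka^{2}\F$;
\item $f$ satisfy \Tc{k} for $3\le k\le n+2$;
\item $\rho\le1/2$ and $r\ge\ell b$.
\end{itemize}
Then $\un$ exists, and
\begin{align}
\mathcal R_{n}&\le\Delta_{n}(b)\le L_{n+1}(\rho)\,\ka^{-2}c_{n+1}b^{n+1},\label{mainloc}\\
|\mathcal E_{n}|&\le\int_{0}^{b}\Delta_{n}(\beta)\,d\beta\le\frac{b\,\Delta_{n}(b)}{n+2}.\label{mainval}
\end{align}
\end{theorem}

\begin{remark}[The first orders]
By Lemma~\ref{LL}, $\Delta_{1}$ and $\Delta_{2}$ are the right-hand sides of \eqref{Spok}. Their integrals are
\[
\tfrac{\ell^{2}(3-\ell)}{12}\,\tau_{3}b^{3}
\qquad\text{and}\qquad
\Bigl\{\tfrac1{24}\tau_{4}+\tfrac{\ell^{2}(2+2\ell-\ell^{2})}{24}\ka^{2}\tau_{3}^{2}\Bigr\}b^{4},
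\]
which are the bounds of \cite{Sp} on $|\mathcal E_{1}|$ and $|\mathcal E_{2}|$. The one-sided bounds $\mathcal E_{1}\le\tau_{3}b^{3}/6$ and $\mathcal E_{2}\le\tau_{4}b^{4}/24$ of that paper use only $g(\un)\le g(\us+a_{1})$ and Taylor's formula, so they too hold for $\rho\le1/2$. The next two cases are
\begin{align*}
\Delta_{3}(b)&=\Bigl\{\tfrac1{24}\tau_{5}+\tfrac5{12}\ka^{2}\tau_{3}\tau_{4}
+\tfrac{\ell^{2}(\ell^{2}+2\ell+2)}{8}\ka^{4}\tau_{3}^{3}\Bigr\}b^{4},\\
\Delta_{4}(b)&=\Bigl\{\tfrac1{120}\tau_{6}+\tfrac18\ka^{2}\tau_{3}\tau_{5}+\tfrac1{12}\ka^{2}\tau_{4}^{2}
+\tfrac78\,\ell\,\ka^{4}\tau_{3}^{2}\tau_{4}+\tfrac78L_{5}(\rho)\,\ka^{6}\tau_{3}^{4}\Bigr\}b^{5}.
\end{align*}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{Tmain}]
We expand $w_{2},\dots,w_{n}$ up to degree $n$ and bound the remaining $w_{N}$ by Theorem~\ref{Tseries}.

\smallskip\emph{Step 1: Taylor coefficients and their majorants.}
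Put
\[
\widehat R(x)=\sum_{k=2}^{n+1}\frac1{k!}\nabla^{k}R(0)[x,\dots,x],\qquad
h(t)=\sum_{k=2}^{n+1}\alpha_{k}t^{k}.
\]
Run the recursion \eqref{wN} twice more: once with $(\widehat R,zs)$ in place of $(R,s)$, and once on the real line with $(h,zb)$. This produces polynomials in $z$.

Let $X$ stand for any of $w_{N}$, $y_{i,\lambda}$, $\nabla^{2}R(y_{i,\lambda})$. Denote its counterparts in the two runs by $\sum_{d}X^{(d)}z^{d}$ and $\bar X(z)=\sum_{d}\bar X^{(d)}z^{d}$. Induction in \eqref{wN}, using \eqref{alpha} at $x=0$, shows that $\|X^{(d)}\|\le\bar X^{(d)}$ and
\begin{equation}\label{lead}
\bar w_{N}^{(d)}=0\quad\text{for } d<N,\qquad
\bar w_{N}^{(N)}=\gamma_{N}b^{N}\ge\|w_{N}\| .
\end{equation}
The last inequality is from Theorem~\ref{Tseries}.

Identity \eqref{tele} holds in both runs, and there $I_{ij}$ is divisible by $z^{i+j}$. So the counterparts of $W_{n+1}$ solve $x=zs+\widehat R(x)$ and $t=zb+h(t)$ modulo $z^{n+2}$. Comparison with \eqref{aN} and \eqref{cN} gives
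\begin{equation}\label{sums}
\sum_{N\le d}w_{N}^{(d)}=Da_{d},\qquad
\sum_{N\le d}\bar w_{N}^{(d)}=c_{d}b^{d},\qquad d\le n+1 .
\end{equation}
The second relation is an identity between polynomials in the $\alpha_{k}$. In these variables, $\bar w_{2}=h(zb)$ has degree one and $\bar w_{3}=h'(zb)h(zb)$ has degree two. By induction, every monomial of $\bar w_{N}$ has degree at least $N-1$. Take $d=n+1$ and remove the term $\bar w_{n+1}^{(n+1)}=\gamma_{n+1}b^{n+1}$. Sorting the rest by degree, we get
\begin{equation}\label{split}
\sum_{2\le N\le\min(3,n)}\bar w_{N}^{(n+1)}=c_{n+1}'b^{n+1},\qquad
\sum_{4\le N\le n}\bar w_{N}^{(n+1)}=c_{n+1}''b^{n+1}.
\end{equation}

\smallskip\emph{Step 2: The inductive claim.}
Write
\[
E_{q}X=X-\sum_{d<q}X^{(d)}
\]
for the difference between the actual object and its expansion below degree $q$. Let $\Lambda_{N}=1$ for $N\le3$ and $\Lambda_{N}=L_{\lfloor(n-1)/3\rfloor}(\rho)$ for $N\ge4$. This sequence is nondecreasing. We claim that
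\begin{equation}\label{claim}
\|E_{q}w_{N}\|_{*}\le\Lambda_{N}\,\bar w_{N}^{(q)},\qquad 2\le N\le q\le n+1 .
\end{equation}
For $N=1$ the same bound holds in the norm $\|\cdot\|$, because $E_{1}w_{1}=s$ and $E_{q}w_{1}=0$ for $q\ge2$. Only the $\|\cdot\|$ version is used as the induction hypothesis.

We argue by induction on $N$. The case $q=N$ is Theorem~\ref{Tseries}. So let $\nu=q-N\ge1$, and note that $\nu\le n-1$. Fix $i\le j$ with $i+j=N$ and $\lambda\in[0,1]$. Put $y=y_{i,\lambda}$ and $H=\nabla^{2}R(y)$.

\smallskip\emph{Step 3: The point $y$ and the map $H$.}
We first show that
\begin{equation}\label{Ey}
\|E_{d}\,y\|\le\Lambda_{N}\,\bar y^{(d)},\qquad 1\le d\le\nu .
\end{equation}
Write $y=\sum_{k}\lambda_{k}w_{k}$, where $\lambda_{k}=1$ for $k<i$, $\lambda_{i}=\lambda$, and $\lambda_{k}=0$ for $k>i$. By \eqref{lead},
\[
E_{d}\,y=\sum_{k<d}\lambda_{k}E_{d}w_{k}+\sum_{k\ge d}\lambda_{k}w_{k},\qquad
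\bar y^{(d)}=\sum_{k<d}\lambda_{k}\bar w_{k}^{(d)}+\lambda_{d}\gamma_{d}b^{d}.
\]
Only indices $k\le i<N$ contribute, so the induction hypothesis handles the sum over $k<d$. For the sum over $k\ge d$ there are two cases.

If $d\ge i$, it reduces to $\lambda_{d}w_{d}$, whose norm is at most $\lambda_{d}\gamma_{d}b^{d}$.

If $d<i$, then $\lambda_{d}=1$, and by \eqref{tail} the sum has norm at most $L_{d}(\rho)\gamma_{d}b^{d}$. In this case $N\ge2i\ge2d+2\ge4$ and $n+1\ge N+\nu\ge3d+2$. Hence $d\le\lfloor(n-1)/3\rfloor$ and $L_{d}(\rho)\le\Lambda_{N}$.

This proves \eqref{Ey}. Now apply Lemma~\ref{Lcomp} to $\Phi=\nabla^{2}R$. By \eqref{alpha} we may take $\phi_{k}=(k+2)(k+1)\alpha_{k+2}$ for $1\le k\le\nu\le n-1$. These are coefficients of $h''$, and $\bar H=h''(\bar y)$. The lemma therefore gives
\begin{equation}\label{EH}
\|E_{\nu}H\|\le\Lambda_{N}\,\bar H^{(\nu)}.
\end{equation}

\smallskip\emph{Step 4: The product.}
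In $H[w_{i},w_{j}]$, expand first $H$, then $w_{i}$, then $w_{j}$. Since $w_{i}^{(d')}=0$ for $d'<i$ and $w_{j}^{(d'')}=0$ for $d''<j$, this gives the identity
\begin{align*}
&H[w_{i},w_{j}]-\sum_{d+d'+d''<q}H^{(d)}\bigl[w_{i}^{(d')},w_{j}^{(d'')}\bigr]\\
&\quad=(E_{\nu}H)[w_{i},w_{j}]
+\sum_{d<\nu}H^{(d)}\bigl[E_{q-j-d}\,w_{i},\,w_{j}\bigr]
+\sum_{d<\nu}\ \sum_{i\le d'<q-j-d}H^{(d)}\bigl[w_{i}^{(d')},\,E_{q-d-d'}\,w_{j}\bigr].
\end{align*}
Each term on the right contains exactly one remainder. We bound it by \eqref{EH} or by the induction hypothesis, which applies because $i<q-j-d\le q$ and $j<q-d-d'\le q$. The unexpanded factors $w_{i}$ and $w_{j}$ are bounded by $\bar w_{i}^{(i)}$ and $\bar w_{j}^{(j)}$; see \eqref{lead}.

So each term has $\|\cdot\|_{*}$-norm at most $\Lambda_{N}\bar H^{(d)}\bar w_{i}^{(d')}\bar w_{j}^{(d'')}$ for a triple with $d+d'+d''=q$. These triples are distinct: the first term has $d=\nu$, the single sum has $d<\nu$ and $d''=j$, and the double sum has $d''>j$. The total is therefore at most $\Lambda_{N}$ times the coefficient of $z^{q}$ in $\bar H\bar w_{i}\bar w_{j}$. Multiplying by $\pi_{ij}(\lambda)$, integrating, and summing over $(i,j)$ proves \eqref{claim}.

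\smallskip\emph{Step 5: Conclusion.}
By Theorem~\ref{Tseries} and \eqref{sums},
\[
x^{\circ}-\sum_{d\le n}Da_{d}=\sum_{N=2}^{n}E_{n+1}w_{N}+\sum_{N\ge n+1}w_{N}.
\]
Bound the first sum by \eqref{claim} and \eqref{split}, and the second by \eqref{tail}. This gives $\ka^{2}\mathcal R_{n}\le\ka^{2}\Delta_{n}(b)$. The second inequality in \eqref{mainloc} holds because $L_{N}$ increases with $N$.

The assumptions remain valid when $A$ is replaced by $\lambda A$ with $0\le\lambda\le1$. So Lemma~\ref{Lvalue} yields the first inequality in \eqref{mainval}. The second holds because $\Delta_{n}(\beta)/\beta^{n+1}$ is nondecreasing.
\end{proof}

\subsection{Sharpness}

For nonnegative numbers $\sigma=(\sigma_{3},\sigma_{4},\dots)$, finitely many of them nonzero, consider
\begin{equation}\label{model}
f_{\sigma}(\ups)=\frac{\|\ups\|^{2}}{2\ka^{2}}-\sum_{k\ge3}\frac{\sigma_{k}}{k!}\ups_{1}^{k},
\qquad D=I_{p},\qquad A=-\ka^{-2}b\,e_{1}.
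\end{equation}
This extends the scalar cubic example of \cite{Sp}. Put $h_{\sigma}(t)=\ka^{2}\sum_{k\ge2}\sigma_{k+1}t^{k}/k!$, and let $c_{N}(\sigma)$ be given by \eqref{cN} with $\sigma$ in place of $\tau$. Then $\us=0$, $R(x)=h_{\sigma}(x_{1})e_{1}$, and $a_{N}=c_{N}(\sigma)b^{N}e_{1}$.

Suppose that
\begin{equation}\label{modelcond}
h_{\sigma}'(r)<1,\qquad b+h_{\sigma}(r)\le r .
\end{equation}
Then $f_{\sigma}$ is strongly convex on a slab $\Upsilon=\{|\ups_{1}|<r_{1}\}$ with $r_{1}>r$. By Lemma~\ref{Lmaj}, $\un=\sum_{N}c_{N}(\sigma)b^{N}e_{1}$. Together with formula \eqref{env} of the appendix, this gives
\begin{equation}\label{modelrem}
\mathcal R_{n}=\ka^{-2}\sum_{N>n}c_{N}(\sigma)b^{N},\qquad
\mathcal E_{n}=-\ka^{-2}\sum_{N>n}\frac{c_{N}(\sigma)b^{N+1}}{N+1}.
\end{equation}

\begin{theorem}\label{Tsharp}
Let $n\ge1$ and $p\ge1$.
\begin{itemize}
\item[(a)] Let $\rho<1/2$, $r=\ell b$, and $\tau_{4}=\dots=\tau_{n+2}=0$. Then some $f,A$ satisfying the assumptions of Theorem~\ref{Tmain} have $\mathcal R_{n}=\Delta_{n}(b)$ and $|\mathcal E_{n}|=\int_{0}^{b}\Delta_{n}(\beta)\,d\beta$.
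\item[(b)] Let $\rho<1/2$, $r=\ell b$, and $r\tau_{k+1}\le\varepsilon\tau_{k}$ for $3\le k\le n+1$ and some $\varepsilon\ge0$. Then some $f,A$ satisfying the assumptions of Theorem~\ref{Tmain} have
\[
\mathcal R_{n}\ge e^{-n\varepsilon}\ka^{-2}c_{n+1}b^{n+1},\qquad
|\mathcal E_{n}|\ge e^{-n\varepsilon}\ka^{-2}c_{n+1}\frac{b^{n+2}}{n+2}.
\]
\item[(c)] Let $\ka=\tau_{3}=1$ and $\rho=b>1/2$. There are constants $\tau_{4},\tau_{5},\dots$ such that $\|D(\un-\us)\|$ is unbounded over the strongly convex $f$ that satisfy every \Tc{k} with $r=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
In (a) and (b) we use \eqref{model} with $h_{\sigma}''\le\ka^{2}\tau_{3}$ on $[0,r]$. This implies \eqref{modelcond}, since $\ka^{2}\tau_{3}r=\rho\ell<1$ and $b+\ka^{2}\tau_{3}r^{2}/2=r$.

For (a), take $\sigma=(\tau_{3},0,0,\dots)$ and combine \eqref{modelrem} with \eqref{tail}.

For (b), take $\sigma_{k}=e^{-\varepsilon}\tau_{k}$ for $k\le n+2$ and $\sigma_{k}=0$ otherwise. For $|\ups_{1}|\le r$ and $3\le k\le n+2$, the $k$th derivative of $f_{\sigma}$ is bounded by
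\[
\sum_{j\ge0}\sigma_{k+j}\frac{r^{j}}{j!}\le e^{-\varepsilon}\tau_{k}\sum_{j\ge0}\frac{\varepsilon^{j}}{j!}=\tau_{k}.
\]
The monomials of $c_{n+1}$ have degree at most $n$, so $c_{n+1}(\sigma)\ge e^{-n\varepsilon}c_{n+1}$. It remains to keep the first term of each sum in \eqref{modelrem}.

For (c), it suffices to treat $p=1$ and add a quadratic in the other coordinates. Choose $\delta\in(0,1)$ with $1/2+2\delta^{2}<b$. Let $\psi$ be the convolution of $(1-x)_{+}$ with an even smooth probability density supported in $[-\delta,\delta]$. Then $\psi\ge0$, $\psi(0)=1$, $|\psi'|\le1$, and all further derivatives of $\psi$ are bounded. Also, $\psi$ differs from $(1-x)_{+}$ only on $[1-\delta,1+\delta]$, and by at most $\delta$. Hence $\int_{0}^{\infty}\psi\le1/2+2\delta^{2}$.

For $\mu\in(0,1)$ define $f$ by $f'(0)=0$ and $f''=\mu+(1-\mu)\psi$. Take $D=\F=1$ and $A=-b$. The conditions \Tc{k} hold with $\tau_{3}=1$ and with constants independent of $\mu$. The equation $f'(\un)=b$ forces $\un\ge(b-1/2-2\delta^{2})/\mu$, which tends to infinity as $\mu\to0$.
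\end{proof}

\begin{remark}[What is optimal]
By (a), the factor $L_{n+1}(\rho)$ cannot be lowered for any $n$ and any $\rho<1/2$. By (b), for fixed positive $\tau_{3},\dots,\tau_{n+2}$ and $r=\ell b$, the ratio of $\Delta_{n}(b)$ to the worst-case remainder tends to one as $b\to0$. So no coefficient of $c_{n+1}'$ or $c_{n+1}''$ can be lowered while the others are kept. For $n\le3$ this accounts for every constant in \eqref{Delta}. For $n\ge4$ we do not know whether the factor $L_{\lfloor(n-1)/3\rfloor}$ can be replaced by one.
\end{remark}

\subsection{The exact remainder under pointwise smoothness}\label{Spoint}

Under \Pc{m} the worst case can be computed exactly, for all values of the constants. The admissible range of $b$ now depends on all of them. In the rest of Section~\ref{Slin} put
\[
h(t)=\sum_{k=2}^{m}\alpha_{k}t^{k},\qquad h_{P}(t)=h(t)-\alpha_{m}t^{m},
\]
and assume $h\not\equiv0$. Let $t_{*}>0$ solve $h'(t_{*})=1$, and let $b_{*}=t_{*}-h(t_{*})$. For $b\le b_{*}$ let $t(b)$ be the root of $t=b+h(t)$ in $[0,t_{*}]$.

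Let $a_{N}^{P}$ be given by \eqref{aN} with the derivatives of order above $m$ replaced by zero. Let $c_{N}^{P}$ be given by \eqref{cN} with $\alpha_{k}$ replaced by zero for $k\ge m$. Both are defined for all $N$, and they equal $a_{N}$ and $c_{N}$ for $N<m$. In the $x$-coordinates, $P$ corresponds to the polynomial map
\[
Q(x)=x-D\F^{-1}\nabla P(D^{-1}x)=\sum_{k=2}^{m-1}Q_{k}[x,\dots,x].
\]
Here $\|Q_{k}\|\le\alpha_{k}$ by \eqref{P1} and Banach's theorem.

The proof of the next theorem moves the Taylor remainder into the vector $s$ and then applies Cauchy's majorants.

\begin{theorem}\label{Tpoint}
Let
\begin{itemize}
\item $f$ satisfy \Pc{m} for some $m\ge2$;
\item $b\le b_{*}$ and $r\ge t(b)$.
\end{itemize}
Then $\un$ exists and $\|D(\un-\us)\|\le t(b)$. For $1\le n\le\infty$, put $\Delta_{n}^{P}(b)=\ka^{-2}\{t(b)-\sum_{N\le n}c_{N}^{P}b^{N}\}$. Then
\begin{align*}
\Bigl\|D^{-1}\F\Bigl(\un-\us-\sum_{N\le n}a_{N}^{P}\Bigr)\Bigr\|&\le\Delta_{n}^{P}(b),\\
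\Bigl|g(\un)-g(\us)-\sum_{N\le n}\frac{\langle A,a_{N}^{P}\rangle}{N+1}\Bigr|&\le\int_{0}^{b}\Delta_{n}^{P}(\beta)\,d\beta .
\end{align*}
If $t(b)\le r<t_{*}$, example \eqref{model} with $\sigma=(\tau_{3},\dots,\tau_{m+1},0,\dots)$ turns all these bounds into equalities.
\end{theorem}

\begin{proof}
Write $t=t(b)$. By \eqref{P2}, $\|R(x)-Q(x)\|_{*}\le\alpha_{m}\|x\|^{m}$ for $\|x\|\le t$. So the continuous map $s+R$ sends this ball into itself. By Brouwer's theorem, $x^{\circ}$ exists and $\|x^{\circ}\|\le t$.

Put $\eta=R(x^{\circ})-Q(x^{\circ})$ and $\beta=b+\alpha_{m}t^{m}$. Then
\[
x^{\circ}=s+\eta+Q(x^{\circ}),\qquad \|\eta\|_{*}\le\beta-b,\qquad \beta+h_{P}(t)=t .
\]
Let $X_{N}$ be the homogeneous maps that Lemma~\ref{Lmaj} associates with $Q$, so that $X_{N}(s)=Da_{N}^{P}$. By that lemma, $y=\sum_{N}X_{N}(s+\eta)$ satisfies $y=s+\eta+Q(y)$ and $\|y\|\le t$.

We claim that $y=x^{\circ}$. Otherwise the open segment between these points lies in the open ball of radius $t$, where $\|\nabla Q(x)\|\le h'(\|x\|)<1$. This contradicts $y-x^{\circ}=Q(y)-Q(x^{\circ})$. Therefore
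\[
x^{\circ}-\sum_{N\le n}X_{N}(s)=\eta+\sum_{2\le N\le n}\{X_{N}(s+\eta)-X_{N}(s)\}+\sum_{N>n}X_{N}(s+\eta).
\]
By multilinearity, the $\|\cdot\|_{*}$-norm of the right-hand side is at most
\[
\sum_{N\le n}c_{N}^{P}(\beta^{N}-b^{N})+\sum_{N>n}c_{N}^{P}\beta^{N}\le t-\sum_{N\le n}c_{N}^{P}b^{N}.
\]
This is the location bound, and Lemma~\ref{Lvalue} gives the value bound.

The example satisfies \Pc{m} and \eqref{modelcond}. It has $\un=t(b)e_{1}$ and $a_{N}^{P}=c_{N}^{P}b^{N}e_{1}$. This gives equality for the location and, by \eqref{env}, for the value.
\end{proof}

\subsection{Optimal use of a Taylor polynomial}

The full sum $a^{P}=\sum_{N\ge1}a_{N}^{P}$ solves $\nabla P(u)+A=0$. For $m=3$ it depends only on $\F$, $\nabla^{3}f(\us)$, and $A$, just as $a_{1}+a_{2}$ does. Its error, however, has no term $\ka^{2}\tau_{3}^{2}b^{3}$.

\begin{theorem}\label{Tcubic}
Let
\begin{itemize}
\item $f$ satisfy \Tc{3} and \Tc{4}, and $P$ be its cubic Taylor polynomial;
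\item $\rho<1/2$ and $r\ge\ell b$.
\end{itemize}
Then the series $a^{P}$ converges, and
\begin{align*}
\|D^{-1}\F(\un-\us-a^{P})\|&\le\frac{\ell^{3}}{6\sqrt{1-2\rho}}\,\tau_{4}b^{3},\\
|g(\un)-g(\us)-P(a^{P})-\langle A,a^{P}\rangle|&\le\frac{\ell^{4}}{24}\,\tau_{4}b^{4}.
\end{align*}
\end{theorem}

\begin{proof}
By Theorem~\ref{Tseries} and Lemma~\ref{Lmaj}, both $x^{\circ}$ and $y=Da^{P}$ lie in the ball of radius $\ell b$. On this ball $\|\nabla Q\|\le\rho\ell=1-\sqrt{1-2\rho}$. From $x^{\circ}-y=\{R(x^{\circ})-Q(x^{\circ})\}+\{Q(x^{\circ})-Q(y)\}$ we get
\[
\|x^{\circ}-y\|_{*}\le\alpha_{3}(\ell b)^{3}+\rho\ell\,\|x^{\circ}-y\|_{*},
\]
which is the first bound.

On $\{\|Du\|\le\ell b\}$ we have $\nabla^{2}P\succeq\ka^{-2}(1-\rho\ell)D^{2}$, so $a^{P}$ minimizes $P(u)+\langle A,u\rangle$ over this set. There this function differs from $g(\us+u)-g(\us)$ by at most $\tau_{4}(\ell b)^{4}/24$. The two minima differ by no more.
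\end{proof}

Next we fix the Taylor polynomial and ask where the minimizer can be. Given $D$, $r$, $\tau_{m+1}$, and $P$, let $\mathfrak F$ be the class of strongly convex $f$ that satisfy \Tc{m+1} and have Taylor polynomial $P$ of order $m$ at $\us$. The domain of $f$ may be any open convex set containing $\us+\mathcal U$.

\begin{theorem}\label{Tset}
Let
\begin{itemize}
\item $m\ge2$, and $P$ satisfy $D^{2}\preceq\ka^{2}\F$ and \eqref{P1};
\item $0<b<b_{*}$ and $t=t(b)\le r<t_{*}$.
\end{itemize}
Then, as $f$ runs through $\mathfrak F$, the vector $\un-\us$ runs exactly through the set
\begin{equation}\label{set}
\Bigl\{u\in\mathcal U:\ \|D^{-1}\{\nabla P(u)+A\}\|\le\frac{\tau_{m+1}}{m!}\|Du\|^{m}\Bigr\}.
\end{equation}
Moreover, with $\theta=h'(t)<1$,
\begin{align*}
\frac{\tau_{m+1}}{m!}\,\frac{(2b-t)^{m}}{1+\theta}
&\le\inf_{a\in\R^{p}}\sup_{f\in\mathfrak F}\|D^{-1}\F(\un-\us-a)\|\\
&\le\sup_{f\in\mathfrak F}\|D^{-1}\F(\un-\us-a^{P})\|
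\le\frac{\tau_{m+1}}{m!}\,\frac{t^{m}}{1-\theta}.
\end{align*}
\end{theorem}

Both ends equal $(1+O(b))\,\tau_{m+1}b^{m}/m!$ as $b\to0$. So $a^{P}$ is asymptotically minimax for every $P$, every $D$, and every direction of $A$.

\begin{proof}
Let $K$ be a homogeneous polynomial of degree $m+1$ with
\begin{equation}\label{K}
|K(y)|\le\frac{\tau_{m+1}}{(m+1)!}\|y\|^{m+1}.
\end{equation}
Then $f(\us+u)=P(u)+K(Du)$ satisfies \Tc{m+1}. By Banach's theorem its Hessian is at least $\ka^{-2}\{1-h'(\|Du\|)\}D^{2}$. On the domain $\{\|Du\|<r_{1}\}$ with $r<r_{1}<t_{*}$, it therefore belongs to $\mathfrak F$.

Every $f\in\mathfrak F$ satisfies \Pc{m}. By Theorem~\ref{Tpoint} and \eqref{P2}, its vector $\un-\us$ lies in \eqref{set}.

Conversely, take $u$ in \eqref{set}. Put $x=Du$ and $\eta=-D^{-1}\{\nabla P(u)+A\}$; note that $x\ne0$ because $A\ne0$. Choose orthonormal coordinates in which $x=(\|x\|,0,\dots,0)$ and $\eta=(\eta_{1},\eta_{2},0,\dots,0)$. If $p=1$, read the second coordinates as zero. With $\mathrm i^{2}=-1$, set
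\[
K(y)=\frac{\operatorname{Re}\{(\eta_{1}-\mathrm i\eta_{2})(y_{1}+\mathrm iy_{2})^{m+1}\}}{(m+1)\|x\|^{m}} .
\]
Then $\nabla K(x)=\eta$, and \eqref{K} holds because $\|\eta\|\le\tau_{m+1}\|x\|^{m}/m!$. The corresponding $f\in\mathfrak F$ has $\nabla f(\us+u)=\nabla P(u)+D\eta=-A$. Hence $\un=\us+u$.

For the upper bound, put $t_{P}=\sum_{N}c_{N}^{P}b^{N}\le t$, so that $t_{P}=b+h_{P}(t_{P})$. Then
\[
t-t_{P}=\alpha_{m}t^{m}+h_{P}(t)-h_{P}(t_{P})\le\alpha_{m}t^{m}+\theta(t-t_{P}),
\]
and Theorem~\ref{Tpoint} with $n=\infty$ applies.

For the lower bound, let $v=s/b$ and $K_{\pm}(y)=\pm\tau_{m+1}\langle v,y\rangle^{m+1}/(m+1)!$. Let $x_{\pm}$ be the corresponding solutions of \eqref{fix}. They satisfy $\|x_{\pm}\|\le t$ and $\|x_{\pm}-s\|\le h(t)=t-b$. Hence $\langle v,x_{\pm}\rangle\ge2b-t$, and this number is nonnegative because $h(t)\le th'(t)/2\le t/2$. Subtracting the two fixed-point equations gives
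\begin{align*}
(1+\theta)\|x_{+}-x_{-}\|_{*}&\ge\|x_{+}-x_{-}-Q(x_{+})+Q(x_{-})\|_{*}\\
&=\alpha_{m}\bigl(\langle v,x_{+}\rangle^{m}+\langle v,x_{-}\rangle^{m}\bigr)\ge2\alpha_{m}(2b-t)^{m}.
\end{align*}
Any point is at $\|\cdot\|_{*}$-distance at least $\|x_{+}-x_{-}\|_{*}/2$ from one of $x_{\pm}$.
\end{proof}

\section{A general perturbation}\label{Sgen}

Spokoiny \cite[Section 4]{Sp} reduces any smooth perturbation to a linear one. The same reduction works at every order.

\begin{theorem}\label{Tgen}
Let $n\ge1$ and let
\begin{itemize}
\item $\us$ minimize $f$, and $f_{\circ}$ be a strongly convex function on $\Upsilon$;
\item $f_{\circ}$ satisfy \Tc{k} at $\us$ for $3\le k\le n+2$;
\item $D^{2}\preceq\ka^{2}\F$, $\rho\le1/2$, and $r\ge\ell b$, where now $\F=\nabla^{2}f_{\circ}(\us)$ and $A=\nabla f_{\circ}(\us)$.
\end{itemize}
Define $a_{N}$ by \eqref{aN} with the derivatives of $f_{\circ}$. Then $f_{\circ}$ has a minimizer $\un$, and \eqref{mainloc} and \eqref{mainval} hold with $g=f_{\circ}$.
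\end{theorem}

\begin{proof}
The function $f_{\circ}-\langle A,\cdot\rangle$ is strongly convex and stationary at $\us$. Its derivatives of order two and higher are those of $f_{\circ}$. Apply Theorem~\ref{Tmain} to it.
\end{proof}

For an additive penalty, $A$ is the gradient of the penalty at $\us$. For the quadratic penalty $\|G\ups\|^{2}/2$ with symmetric $G$, one has $A=G^{2}\us$ and $\F=\nabla^{2}f(\us)+G^{2}$, while all the $\tau_{k}$ are those of $f$.

\begin{remark}[Critical dimension]
Return to Motivation~1, with $\ka=1$, $\tau_{k}=O(M^{1-k/2})$, $b^{2}=O(p)$, and $r\ge2b$. Then $c_{n+1}=O(M^{-n/2})$. So $\mathcal R_{n}\to0$ whenever $p=o(M^{n/(n+1)})$.

Suppose moreover that $\alpha_{k}\le\delta^{k-1}$ for all $k$, with $\delta=O(M^{-1/2})$; this is an analyticity condition of the type used in \cite{Sm}. Lemma~\ref{Lmaj} with $\beta=1/(6\delta)$ and $t=2\beta$ gives $c_{n+1}\le(6\delta)^{n}$. If $12\delta b\le1$, then $\rho\le1/6$ and $\mathcal R_{n}\le\frac32\,2^{-n}b$. Thus $O(\log p)$ terms suffice for $p$ up to a small constant multiple of $M$.
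\end{remark}

\appendix
\section{Technical assertions}\label{Stech}

The first lemma is the classical majorant principle, in the form needed above.

\begin{lemma}\label{Lmaj}
Let $Q(x)=\sum_{k\ge2}Q_{k}[x,\dots,x]$ and $h(t)=\sum_{k\ge2}\alpha_{k}t^{k}$ be polynomials with $\|Q_{k}\|\le\alpha_{k}$. Define $c_{N}$ by \eqref{cN}, $X_{1}(s)=s$, and
\[
X_{N}(s)=\sum_{k\ge2}\ \sum_{j_{1}+\dots+j_{k}=N}Q_{k}[X_{j_{1}}(s),\dots,X_{j_{k}}(s)].
\]
For $N\ge2$, $X_{N}$ is the diagonal of an $N$-linear map of norm at most $c_{N}$. If $\beta,t\ge0$ and $\beta+h(t)\le t$, then $\sum_{N}c_{N}\beta^{N}\le t$. In that case, for $\|s\|\le\beta$, the series $x=\sum_{N}X_{N}(s)$ converges absolutely, $\|x\|\le t$, and $x=s+Q(x)$.
\end{lemma}

\begin{proof}
The first assertion follows by induction from \eqref{cN} and $\|\cdot\|\le\|\cdot\|_{*}$. The partial sums $S_{J}=\sum_{N\le J}c_{N}\beta^{N}$ satisfy $S_{1}=\beta\le t$ and $S_{J+1}\le\beta+h(S_{J})$. Hence $S_{J}\le t$ for all $J$. Absolute convergence allows us to expand $Q(x)$ and group its terms by degree, which gives $x-s$.
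\end{proof}

\begin{lemma}\label{LL}
Let $0\le\rho\le1/2$. Then \eqref{tail} holds, $1=L_{0}\le L_{1}\le L_{2}\le\dots$, and $L_{N}\le\min\{2N,(1-2\rho)^{-1}\}$ for $N\ge1$. Also,
\[
L_{1}=\ell,\qquad L_{2}=\ell^{2},\qquad L_{3}=\frac{\ell^{2}(\ell+1)}2,\qquad
L_{4}=\frac{\ell^{2}(\ell^{2}+2\ell+2)}5 .
\]
\end{lemma}

\begin{proof}
By \eqref{gamma} and $\alpha_{2}b=\rho/2$, we have $\gamma_{i+1}b^{i+1}=\frac{2i-1}{i+1}\rho\,\gamma_{i}b^{i}$. This gives \eqref{tail}. The ratios $\frac{2i-1}{i+1}$ increase to $2$, which gives monotonicity in $N$ and the bound $(1-2\rho)^{-1}$.

The number $L_{1}$ is the generating function of the Catalan numbers at $\rho/2$, so $L_{1}=\ell$. By \eqref{LN},
\[
L_{N}=1+\frac{2N-1}{N+1}\,\rho\,L_{N+1}.
\]
With $\rho\ell^{2}=2(\ell-1)$ this yields $L_{2},L_{3},L_{4}$. Starting from $L_{1}(1/2)=2$, it also yields $L_{N}(1/2)=2N$. Finally, $L_{N}$ increases with $\rho$.
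\end{proof}

\begin{lemma}\label{Lcomp}
Let $\nu\ge1$ and let $\Phi$ be a $\nu$ times differentiable map from a neighborhood of $\{\|x\|\le r\}$ to a finite-dimensional normed space. Suppose that on this ball the multilinear norm of $\nabla^{k}\Phi$ is at most $k!\,\phi_{k}$ for $1\le k\le\nu$. Let $\|y\|\le r$, and let vectors $y^{(d)}$ and numbers $\bar y^{(d)}$ satisfy
\[
\|y^{(d)}\|\le\bar y^{(d)},\qquad \|E_{d}\,y\|\le\Lambda\,\bar y^{(d)},\qquad 1\le d\le\nu,
\]
where $E_{d}\,y=y-\sum_{1\le j<d}y^{(j)}$. Then
\[
\Bigl\|\Phi(y)-\sum_{k=0}^{\nu-1}\ \sum_{d_{1}+\dots+d_{k}<\nu}\frac{\nabla^{k}\Phi(0)}{k!}[y^{(d_{1})},\dots,y^{(d_{k})}]\Bigr\|
\le\Lambda\sum_{k=1}^{\nu}\phi_{k}\sum_{d_{1}+\dots+d_{k}=\nu}\bar y^{(d_{1})}\cdots\bar y^{(d_{k})}.
\]
Here all $d_{i}\ge1$, and the term $k=0$ is $\Phi(0)$.
\end{lemma}

\begin{proof}
Put $\Psi_{0}=\Phi(y)$ and $\Psi_{k}=\int_{0}^{1}\frac{(1-t)^{k-1}}{(k-1)!}\nabla^{k}\Phi(ty)\,dt$ for $1\le k\le\nu$. For $k\ge1$ the norm of $\Psi_{k}$ is at most $\phi_{k}$. Integration by parts gives
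\[
\Psi_{k}=\frac{\nabla^{k}\Phi(0)}{k!}+\Psi_{k+1}[\,\cdot\,,\dots,\cdot\,,y],\qquad 0\le k<\nu .
\]
For $\mathbf d=(d_{1},\dots,d_{k})$ write $|\mathbf d|=d_{1}+\dots+d_{k}$ and $y^{\mathbf d}=(y^{(d_{1})},\dots,y^{(d_{k})})$. Put $S_{k}=\sum_{|\mathbf d|<\nu}\Psi_{k}[y^{\mathbf d}]$, the sum being over $k$-tuples. Then $S_{0}=\Phi(y)$ and $S_{\nu}=0$.

Insert the formula for $\Psi_{k}$ into $S_{k}$, and split the last argument as $y=E_{\nu-|\mathbf d|}\,y+\sum_{1\le d<\nu-|\mathbf d|}y^{(d)}$. This gives
\[
S_{k}-S_{k+1}=\sum_{|\mathbf d|<\nu}\frac{\nabla^{k}\Phi(0)}{k!}[y^{\mathbf d}]
+\sum_{|\mathbf d|<\nu}\Psi_{k+1}\bigl[y^{\mathbf d},E_{\nu-|\mathbf d|}\,y\bigr].
\]
The last sum has norm at most $\Lambda\phi_{k+1}\sum_{d_{1}+\dots+d_{k+1}=\nu}\bar y^{(d_{1})}\cdots\bar y^{(d_{k+1})}$. Summing over $0\le k<\nu$ completes the proof.
\end{proof}

\begin{lemma}\label{Lvalue}
Suppose that $f+\lambda\langle A,\cdot\rangle$ has a minimizer $\ups_{\lambda}$ for every $\lambda\in[0,1]$. Then
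\begin{equation}\label{env}
g(\un)-g(\us)=\int_{0}^{1}\langle A,\ups_{\lambda}-\us\rangle\,d\lambda .
\end{equation}
Suppose also that $\|D^{-1}\F(\ups_{\lambda}-\us-\sum_{N}\lambda^{N}a_{N})\|\le\Delta(\lambda b)$ for all $\lambda\in[0,1]$, where the sum is finite or absolutely convergent and $\Delta$ is integrable. Then
\[
\Bigl|g(\un)-g(\us)-\sum_{N}\frac{\langle A,a_{N}\rangle}{N+1}\Bigr|\le\int_{0}^{b}\Delta(\beta)\,d\beta .
\]
\end{lemma}

\begin{proof}
Put $V(\lambda)=\min_{\ups}\{f(\ups)-f(\us)+\lambda\langle A,\ups-\us\rangle\}$ and $\varphi(\lambda)=\langle A,\ups_{\lambda}-\us\rangle$. For $\lambda<\lambda'$, inserting each minimizer into the other problem gives
\[
(\lambda'-\lambda)\varphi(\lambda')\le V(\lambda')-V(\lambda)\le(\lambda'-\lambda)\varphi(\lambda).
\]
So $\varphi$ is monotone, and $V(1)-V(0)$ lies between its lower and upper Riemann sums. Since $V(0)=0$, this proves \eqref{env}.

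For any $u$ we have $|\langle A,u\rangle|=|\langle D\F^{-1}A,D^{-1}\F u\rangle|\le b\,\|D^{-1}\F u\|$. Apply this to $u=\ups_{\lambda}-\us-\sum_{N}\lambda^{N}a_{N}$ and integrate over $\lambda$.
\end{proof}

\section*{Conclusion}

The sharp third- and fourth-order bounds of \cite{Sp} are the first two cases of one inequality that holds at every order and on the whole range $\rho\le1/2$. The third derivative alone determines this range, and the higher derivatives enter only through the first omitted term of the scalar majorant. Two questions remain open. One is whether the factor in front of $c_{n+1}''$ in \eqref{Delta} is needed for $n\ge4$. The other is the exact worst case, at a fixed $b$, under the uniform conditions \Tc{k} when several $\tau_{k}$ are positive.

\begin{thebibliography}{99}

\bibitem{Ba} S. Banach. \"Uber homogene Polynome in $(L^{2})$. \emph{Studia Math.} 7 (1938), 36--44.

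\bibitem{BJNW} S. Bonhomme, K. Jochmans, W. K. Newey, and M. Weidner. Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842, 2026.

\bibitem{Ge} I. M. Gessel. Lagrange inversion. arXiv:1609.05988, 2016.

\bibitem{GJB} R. Giordano, M. I. Jordan, and T. Broderick. A higher-order Swiss Army infinitesimal jackknife. arXiv:1907.12116, 2019.

\bibitem{Hu} Z. Huang. On the behavior of the four order iteration in Euler's family near a zero. \emph{J. Math. Study} 48 (2015), 79--92.

\bibitem{JKM} D. M. Jackson, A. Kempf, and A. H. Morales. A robust generalization of the Legendre transform for QFT. arXiv:1612.00462, 2016.

\bibitem{Ka} L. V. Kantorovich and G. P. Akilov. \emph{Functional Analysis in Normed Spaces}. Pergamon Press, 1964.

\bibitem{KK} A. Katsevich and A. Katsevich. High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151, 2026.

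\bibitem{KP} S. G. Krantz and H. R. Parks. The Lagrange inversion theorem in the smooth case. arXiv:math/0612041, 2006.

\bibitem{Ku} A. K. Kuchibhotla. Deterministic inequalities for smooth M-estimators. arXiv:1809.05172, 2018.

\bibitem{Ne} Yu. Nesterov. Implementable tensor methods in unconstrained convex optimization. \emph{Math. Program.} 186 (2021), 157--183.

\bibitem{Ra} L. B. Rall. Quadratic equations in Banach spaces. \emph{Rend. Circ. Mat. Palermo} 10 (1961), 314--332.

\bibitem{Sm} S. Smale. Newton's method estimates from data at one point. In \emph{The Merging of Disciplines}, Springer, 1986, 185--196.

\bibitem{SpSLS} V. Spokoiny. Finite sample expansions and risk bounds in high-dimensional SLS models. arXiv:2404.14227, 2024.

\bibitem{Sp} V. Spokoiny. Sharp bounds in perturbed smooth optimization. arXiv:2505.02002, 2025; version of October 2026.

\bibitem{Wa} X. Wang. Convergence of iterations of Euler family under weak condition. \emph{Sci. China Ser. A} 43 (2000), 958--962.

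\bibitem{ZL} Z. S. Zhong and S. Ling. High-order perturbation and inference for low-rank models: a unified and deterministic framework. arXiv:2612.36419, 2026.

\end{thebibliography}

\end{document}
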